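\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\TTC}{\mathrm{TTC}}

\title{\textsc{Top trading cycles under probabilistic endowments: uniqueness with two sharers, and its limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are $n$ agents and $n$ objects, preferences are strict and unrestricted, and the initial endowment is a fixed bi-stochastic matrix. Call an agent a \emph{sharer} if her endowment is a non-degenerate lottery. We ask whether the characterizations of Top Trading Cycles (TTC) by \citet{ma} and \citet{ekici} survive the presence of sharers.

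Our main result is that they survive two sharers, in a market of any size. Exactly one rule is then \emph{SD-strategy-proof}, \emph{SD-individually rational} and \emph{ex post pair efficient}: draw the endowment and run TTC. For every endowment, a rule with these properties is determined by the lotteries it gives to the sharers. Uniqueness fails for every endowment with four or more sharers outside one explicit family. That family, and some endowments with three sharers, remain undecided.

We also settle existence under the stronger requirement of \emph{SD-pair efficiency}. It is compatible with SD-strategy-proofness and SD-individual rationality if and only if $n\le 3$ or the endowment is deterministic. On the unrestricted domain, this answers the questions left open by \citet{drss}.

\medskip
\noindent MSC2010 Subject Classification: 91B14, 91B32, 91B68
\end{abstract}

\section{Introduction}

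\subsection{Description and motivation of the problem}

When each agent owns one indivisible object, there is essentially one way to organize trade. \citet{ma} proves that TTC is the only deterministic rule that is strategy-proof, individually rational and Pareto efficient. \citet{ekici} proves that it is enough to exclude mutually beneficial swaps between two agents.

Ownership is often less clear-cut. Two heirs may have claims on the same two houses, or two colleagues may be waiting for a draw that assigns their offices. The endowment is then a bi-stochastic matrix, and each agent is entitled to a lottery that first-order stochastically dominates her own row.

One rule is always available: hold the draw and then apply TTC. A designer who collects preferences before the draw seems to have much more freedom. Her incentive and participation constraints need to hold only on average over the draw, so she can take from an agent in one realization and repay her in another. Even one coin flip between two agents can change the TTC outcome throughout the market, which creates such opportunities for many agents.

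This suggests two questions. Does the apparent freedom produce any new rule? And can it be used to remove the inefficiency that remains when agents would like to exchange probability shares? The second question is raised by \citet{drss}, who study probabilistic rules with deterministic endowments. They ask which probabilistic endowments admit an SD-strategy-proof, SD-individually rational and SD-Pareto efficient rule, and whether SD-pair efficiency is easier to attain.

\subsection{Contribution of the paper}

All results concern a fixed endowment and the unrestricted domain of strict preferences. Call a rule \emph{admissible} if it is SD-strategy-proof, SD-individually rational and ex post pair efficient.

Theorem \ref{thm1} shows that with at most two sharers, and any number of other agents, running TTC after the draw is the only admissible rule. It contains the theorems of Ma and Ekici. It uses no non-bossiness, invariance or symmetry axiom. We know of no earlier characterization by these three axioms that covers a non-deterministic endowment in markets of arbitrary size. Theorem \ref{thm2} holds for every endowment: two admissible rules that treat the sharers alike are identical.

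Theorem \ref{thm3} shows that uniqueness cannot be pushed much further. With four or more sharers there are infinitely many admissible rules, except possibly when all the uncertainty passes through one agent and one object. A single coin flip affecting four agents can already admit a rule that is not a lottery over TTC rules. The classification is not complete: we do not decide uniqueness for the exceptional family, or for three sharers when one of them has no claim on some shared object.

Theorem \ref{thm4} answers the second question in full. For $n\ge4$, every non-deterministic endowment, however close to a deterministic one, makes SD-pair efficiency incompatible with the other two axioms.

We work with full SD-strategy-proofness. \citet{drss} state their characterizations under the weaker SD-top-strategy-proofness, but Example \ref{ex1} shows that this condition is insufficient even for a deterministic endowment.

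\subsection{Related literature}

TTC appears in \citet{ss}, and \citet{roth} proves that it is strategy-proof. \citet{as98} study TTC from a uniformly random endowment and show that it coincides with random serial dictatorship (RSD).

\citet{ase} prove that with fractional endowments, SD-strategy-proofness, SD-individual rationality and SD-Pareto efficiency are incompatible. \citet{aziz} proves this under weak SD-strategy-proofness. Both arguments use particular endowments. For rules that treat equals equally, the corresponding impossibility is due to \citet{bm}, with versions on small domains by \citet{cc} and \citet{lz}. A bilateral weakening of SD-efficiency also appears in \citet{hhkku}.

Under ex post efficiency, the closest work concerns RSD. \citet{be}, building on \citet{erdil}, show that ex post efficiency, strategy-proofness and equal treatment of equals do not characterize it. \citet{bh} determine the market sizes for which they do. \citet{dk} show that the two ex post efficiency notions coincide under a monotonicity axiom, which we do not impose.

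Several of our tools have earlier sources. The choice of a counterexample with the fewest acceptable objects follows \citet{seth}. The test preferences in Lemma \ref{paths} adapt those used for a single cycle by \citet{drss}, after \citet{ekici}. Letting unaffected agents trigger a change in the outcome, as in Theorem \ref{thm3}, is the device of \citet{be}. The proof of Theorem \ref{thm4} combines a three-preference pattern like those of \citet{cc} and \citet{lz} with an alternating sum of the kind used by \citet{walker}.

Section \ref{prelim} sets out the model and Section \ref{ttc} defines TTC lotteries. Sections \ref{expost} and \ref{sd} state the results, and Section \ref{future} describes what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

Let $N=\{1,\dots,n\}$ be the set of agents and $X$ a set of $n$ objects. Let $\mathcal P$ be the set of all linear orders on $X$. We write $P\equiv xyz\cdots$ for a preference that begins with $x,y,z$. If an object is repeated in such a list, only its first occurrence counts. An \emph{upper set} of $P$ is a set consisting of its $k$ best objects, for some $k$.

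A probabilistic assignment is a bi-stochastic matrix $A=(A_{ix})$. Its $i$th row is $A_i$, and $A_{iU}=\sum_{x\in U}A_{ix}$. Deterministic assignments are identified with bijections $\pi:N\to X$. We write $A_i\succeq_{P_i}B_i$ if $A_{iU}\ge B_{iU}$ for every upper set $U$ of $P_i$.

\subsection{Probabilistic endowments}

The endowment $E$ is a probabilistic assignment. Agent $i$ \emph{holds} $x$ if $E_{ix}>0$, and $S_i$ is the set of objects she holds. If $|S_i|=1$, she is a \emph{sure owner} and her object is \emph{private}. Otherwise she is a \emph{sharer}. Objects that are not private are \emph{shared}. There are as many shared objects as sharers, and this number is never one.

An assignment $\pi$ is \emph{supported} if $\pi(i)\in S_i$ for all $i$. A \emph{decomposition} of $E$ is a lottery over deterministic assignments with mean $E$. Decompositions exist by Birkhoff's theorem. Some decomposition gives positive weight to every supported assignment: subtract a small multiple of each from $E$ and decompose the remainder.

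Given $\pi$ and $\pi'$, draw an arc from $i$ to $j\neq i$ when $\pi'(i)=\pi(j)$. The agents on whom the two assignments differ then split into disjoint \emph{difference cycles}.

\begin{definition}
$E$ is a \textbf{hub endowment} if there are an agent $h$, an object $z$ and a bijection $i\mapsto x_i$ from $N\setminus\{h\}$ to $X\setminus\{z\}$ such that $S_i\subseteq\{x_i,z\}$ for all $i\neq h$.
\end{definition}

For instance, a draw selects one tenant to move to a new house $z$, and a newcomer $h$ takes the house she leaves.

\subsection{Probabilistic assignment rules and their properties}

A \emph{rule} $\varphi$ maps each profile $P_N\in\mathcal P^n$ to a probabilistic assignment.

\begin{definition}
A rule $\varphi$ is \textbf{SD-strategy-proof} if $\varphi_i(P_N)\succeq_{P_i}\varphi_i(P_i',P_{-i})$ for all $P_N$, $i$ and $P_i'$. It is \textbf{SD-individually rational} if $\varphi_i(P_N)\succeq_{P_i}E_i$ for all $P_N$ and $i$.
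\end{definition}

Two consequences are used throughout. First, under SD-strategy-proofness, $\varphi_{iU}$ does not change when $i$ switches between two reports that both have $U$ as an upper set. Second, call an object \emph{acceptable} to $i$ if she ranks it weakly above her worst object in $S_i$. Under SD-individual rationality she receives only acceptable objects.

\section{Top Trading Cycles (TTC) lotteries}\label{ttc}

Given a deterministic endowment $\pi$, the rule $\TTC^\pi$ works in rounds. Each remaining agent points to the owner of her best remaining object. The agents on a cycle receive the objects they asked for and leave. This rule is strategy-proof, individually rational for $\pi$, and Pareto efficient \citep{ss,roth}.

\begin{definition}
A \textbf{TTC lottery} for $E$ is a rule $T^\mu=\sum_\pi\mu(\pi)\,\TTC^\pi$, where $\mu$ is a decomposition of $E$.
\end{definition}

Every TTC lottery is SD-strategy-proof and SD-individually rational, since the defining inequalities are preserved by averaging.

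SD-top-strategy-proofness requires only that no misreport raise the probability of an agent's best object. The next example explains why we do not use it.

\begin{example}\label{ex1}
Let $n=4$ and let agent $i$ own $x_i$. Let $f$ agree with TTC except at the profiles where
\[
P_1\equiv x_1\cdots,\quad P_2\equiv x_1x_3x_4x_2,\quad P_3\equiv x_1x_2x_3x_4,\quad P_4\equiv x_2\cdots.
\]
There $f$ selects $(x_1,x_4,x_3,x_2)$, whereas TTC selects $(x_1,x_3,x_2,x_4)$. The new outcome is individually rational and Pareto efficient.

At these profiles, agents 1 and 4 receive their best objects, and no report gives $x_1$ to agent 2 or 3. An agent who moves into these profiles by misreporting receives an object that she would also receive by ranking it first. Hence $f$ is top-strategy-proof. Theorems 1--4 of \citet{drss} therefore need a stronger incentive hypothesis. \hfill$\square$
\end{example}

\section{Results under ex post notions}\label{expost}

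A deterministic assignment is \emph{pair efficient} if no two agents both prefer each other's object.

\begin{definition}
A rule is \textbf{ex post pair efficient} (\textbf{ex post Pareto efficient}) if its outcome at each profile is a convex combination of deterministic assignments that are pair efficient (Pareto efficient) at that profile. A rule is \textbf{admissible} if it is ex post pair efficient, SD-individually rational and SD-strategy-proof.
\end{definition}

TTC lotteries are ex post Pareto efficient, so every endowment has an admissible rule.

\subsection{Uniqueness}

With at most two sharers, $E$ has exactly one decomposition, and hence exactly one TTC lottery.

\begin{theorem}\label{thm1}
Let $n$ be arbitrary and let $E$ have at most two sharers. Then a rule on $\mathcal P^n$ is ex post pair efficient, SD-individually rational and SD-strategy-proof if and only if it is the TTC lottery for $E$.
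\end{theorem}

In particular, for these endowments the other two axioms upgrade ex post pair efficiency to ex post Pareto efficiency. Part of the argument needs no restriction on the endowment.

\begin{theorem}\label{thm2}
Let $E$ be any endowment. If two admissible rules give every sharer the same lottery at every profile, then they are equal.
\end{theorem}

Thus, once the treatment of the sharers is fixed, the axioms leave no discretion over the sure owners, even though their outcomes are typically random.

\subsection{Non-uniqueness}

\begin{theorem}\label{thm3}
Consider the rules on $\mathcal P^n$ that are ex post Pareto efficient, SD-individually rational and SD-strategy-proof.
\begin{enumerate}[(i)]
\item There are infinitely many such rules if $E$ has at least four sharers and is not a hub endowment. The same holds if $E$ has exactly three sharers and each of them holds all three shared objects.
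\item If two supported assignments have a difference cycle with at least four agents, then infinitely many such rules are not TTC lotteries.
\end{enumerate}
\end{theorem}

Part (ii) covers every endowment with positive entries when $n\ge4$. It also covers a coin flip between two assignments that differ by a single rotation of four agents, although this endowment has only one decomposition.

Call $E$ a \emph{partnership endowment} if it is block diagonal after relabeling, with all entries inside the blocks positive. Sure owners are blocks of size one. For this class, Theorems \ref{thm1} and \ref{thm3} give an exact answer.

\begin{corollary}
A partnership endowment has a unique admissible rule if and only if it has at most two sharers.
\end{corollary}

\section{Results under stochastic dominance notions}\label{sd}

\begin{definition}
An assignment $B\ne A$ \emph{SD-Pareto dominates} $A$ at $P_N$ if $B_i\succeq_{P_i}A_i$ for all $i$. It \emph{SD-pair dominates} $A$ if, in addition, $A$ and $B$ differ in only two rows. A rule is \textbf{SD-Pareto efficient} (\textbf{SD-pair efficient}) if its outcome is never SD-Pareto dominated (SD-pair dominated).
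\end{definition}

SD-pair efficiency excludes a \emph{swap}, that is, agents $i,j$ and objects $x,y$ with $A_{ix}>0$ and $A_{jy}>0$, where $i$ prefers $y$ to $x$ and $j$ prefers $x$ to $y$. The rule of Theorem \ref{thm1} can leave swaps.

\begin{example}
Agents 1 and 2 share $x$ and $y$, agent 3 owns $c$, and agent 4 owns $d$. Let
\[
P_1\equiv xcyd,\quad P_2\equiv xdyc,\quad P_3\equiv ydcx,\quad P_4\equiv ycdx.
\]
The two draws lead to $(x,d,c,y)$ and $(c,x,y,d)$. Agent 3 sometimes receives $c$ and prefers $d$, while agent 4 sometimes receives $d$ and prefers $c$. So a coin flip between agents 1 and 2 creates a swap between the two sure owners. \hfill$\square$
\end{example}

The last theorem shows that, with four or more agents, swaps are unavoidable whenever anything is shared.

\begin{theorem}\label{thm4}
For an endowment $E$ and rules on $\mathcal P^n$, the following are equivalent.
\begin{enumerate}[(i)]
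\item Some rule is SD-pair efficient, SD-individually rational and SD-strategy-proof.
\item Some rule is SD-Pareto efficient, SD-individually rational and SD-strategy-proof.
\item Either $n\le3$ or $E$ is deterministic.
\end{enumerate}
\end{theorem}

\begin{remark}
The endowment in Theorem \ref{thm4} is fixed and known, and the rule may be tailored to it. No condition links the outcomes at different endowments.
\end{remark}

\section{Future directions}\label{future}

Uniqueness of the admissible rule is undecided in two cases: three sharers who do not all hold all three shared objects, and hub endowments with four or more sharers. In both cases any two supported assignments differ on at most three agents, and the constructions behind Theorem \ref{thm3} are unavailable. The simplest open instance is a coin flip that rotates the objects of three agents, in a market with arbitrarily many sure owners. It would also be useful to know on which restricted domains our results continue to hold.

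\appendix

\section{Trades that every admissible rule executes}

From now on, SP and IR stand for SD-strategy-proofness and SD-individual rationality. In this section $\varphi$ is admissible. At each profile, fix a way of writing its outcome as a lottery over pair efficient assignments. A \emph{realization} is an assignment with positive weight in that lottery.

We use the following consequence of SP.
\begin{quote}
(F) If at $P_N$ agent $i$ never receives an object that she ranks above $t$, then her probability of $t$ does not change when she switches to a report $\bar P_i\equiv t\cdots$.
\end{quote}
Indeed, let $U$ be the upper set of $P_i$ that ends at $t$. Then
\[
\varphi_{it}(P_N)=\varphi_{iU}(P_N)\ge\varphi_{it}(\bar P_i,P_{-i})\ge\varphi_{it}(P_N).
\]

A \emph{path system} for an object $e$ consists of a set $G$ of agents, a target object $t(i)$ for each $i\in G$, and one or two \emph{sources} $s\in G$ with weights $p_s>0$ that sum to one. We require the following.
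\begin{itemize}
\item Every non-source in $G$ is the sure owner of an object $x_i\ne e$.
\item Starting at a source and repeatedly moving to the owner of the current target, one passes through distinct non-sources in $G$ until an agent with target $e$ is reached. This agent may be the source herself.
\item Every agent in $G$ lies on one of these paths.
\end{itemize}
Two paths coincide once they meet. Let $p(i)$ be the total weight of the paths through $i$.

Give each non-source $i\in G$ a \emph{test preference} $\bar P_i\equiv t(i)\,e\,x_i\cdots$. Give each source $s$ a test preference $\bar P_s$ that ranks $t(s)$ weakly above $e$. A \emph{hybrid} of $P_N$ is a profile obtained by switching some agents in $G$, the \emph{testers}, to their test preferences.

\begin{lemma}\label{paths}
Suppose that at every hybrid of $P_N$:
\begin{enumerate}[(a)]
\item the probability that $i\in G$ receives $t(i)$ does not change when she switches between $P_i$ and $\bar P_i$;
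\item a source $s$ who is a tester receives an object in $\{t(s),e\}$ with probability at least $p_s$.
\end{enumerate}
Then $\varphi_{it(i)}(P_N)\ge p(i)$ for all $i\in G$.
\end{lemma}

\begin{proof}
We prove the inequality at all hybrids, by induction on the number of non-testers in $G$. It holds for each non-tester by (a) and the induction hypothesis.

Let $R$ be the set of testers all of whose successors on their path are testers. Let $W$ consist of $e$ and the objects owned by the non-sources in $R$. By IR, each of these $|W|-1$ owners surely receives an object in $W$.

Now consider a path. If its source $s$ is in $R$, then by (b) she receives an object in $W$ with probability at least $p_s$. Otherwise the last agent $i$ of the path outside $R$ is a non-tester. Her target is in $W$, and she receives it with probability at least $p(i)$. If she lies on both paths, then $p(i)=1$. Altogether, the paths account for one further unit of $W$. This exhausts $W$, so no tester outside $R$ ever receives $e$.

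Suppose that some $i\in R$ with $t(i)\neq e$ receives $e$ in a realization. The last agent on her path accepts only $e$ and her own object, so she keeps her own. Working backwards, all successors of $i$ keep their own objects. The first of them has $t(i)$ and prefers $e$, while $i$ prefers $t(i)$ to $e$. This contradicts pair efficiency. Hence a tester receives $e$ only if it is her target.

Finally, move forward along the paths. By (b), a source who is a tester receives her target with probability at least $p_s$. If a non-source $i$ is a tester, her immediate predecessors receive $x_i$ with total probability at least $p(i)$. Whenever she does not keep $x_i$, she receives $t(i)$.
\end{proof}

Let $Z$ be a set of shared objects. A \emph{removal sequence} at $P_N$ first deletes $Z$. It then removes cycles of sure owners one at a time, together with their objects. In each cycle, every member's best remaining object must belong to the next member. Cycles of length one are allowed. A removal sequence stays valid when agents outside its cycles change their reports.

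\begin{lemma}\label{clear}
Let $E$ be arbitrary and $Z=\emptyset$. Alternatively, let there be exactly two sharers, both ranking the shared object $x$ first, and let $Z=\{x\}$. Then each agent in a removal sequence surely receives the object of the next member of her cycle.
\end{lemma}

\begin{proof}
In the second case, IR gives all of $x$ to the sharers, whatever the sure owners report. We use induction on the number of cycles in the sequence, over all profiles.

View the last cycle as a path system. Its single source $s$ is any member, $e$ is her object, and $\bar P_s\equiv t(s)\,e\cdots$. Condition (b) is IR. At every hybrid, the induction hypothesis shows that the objects of earlier cycles go to the members of those cycles. So (F) gives (a), and Lemma \ref{paths} applies.
\end{proof}

Fix a maximal removal sequence that depends only on $Z$ and the reports of the sure owners. Call the agents and objects in its cycles \emph{cleared}. The \emph{target} $t(i)$ of any other agent is her best remaining object. Start at a remaining object, and move repeatedly from a private object to the target of its owner. By maximality, this \emph{route} reaches a shared object, where it stops. Unless stated otherwise, $Z=\emptyset$. The \emph{end} of a sharer is the shared object reached from her target. It does not depend on the reports of other sharers.

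\begin{lemma}\label{two}
Let the sharers be $1$ and $2$, and let the shared objects be $x$ and $y$.
\begin{enumerate}[(i)]
\item If the sharers have different ends, each surely receives her target.
\item If both have end $x$, then column $x$ of the outcome is the same for all admissible rules.
\item If both rank $x$ first, then their lotteries are the same for all admissible rules.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, the routes from the targets of the sharers define two paths. At any hybrid, Lemma \ref{clear} shows that no agent on these paths receives a cleared object.

(i) Let $1$ have end $x$ and let $2$ have end $y$. The paths are disjoint. Give a sure owner on the path with end $e$ the test preference $t(i)\,e\,x_i\cdots$. Let $\bar P_1\equiv t(1)\,x\,y\cdots$ and $\bar P_2\equiv t(2)\,y\,x\cdots$. We show that at every hybrid all agents on the paths surely receive their targets, by induction on the number of non-testers. For non-testers this follows from (F).

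Consider a realization, and suppose that $2$ receives $x$. The first path has one more agent than it has private objects. The only other object its members can receive is $y$, and only agent $1$ can receive it. So $1$ receives $y$. Both sharers are then testers and would gain by exchanging, a contradiction. Likewise $1$ does not receive $y$.

The agents on each path therefore divide its private objects and its end $e$ among themselves. Suppose that $e$ goes to an agent $i$ who is not last on the path. Then $t(i)$ stays with its owner, since no other agent on the path can receive it. These two agents are testers and would gain by exchanging. So the last agent receives $e$. Then the sharer receives her target, and so does each successor in turn.

(ii) Apply Lemma \ref{paths} with $e=x$, weights $p_s=E_{sx}$ and $\bar P_s\equiv t(s)\,x\,y\cdots$. Condition (a) follows from (F), and (b) from IR. The lower bounds $p(i)$ of the agents with target $x$ sum to one, so they determine column $x$.

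(iii) Take $Z=\{x\}$, so that both routes stop at $y$. Apply Lemma \ref{paths} with $e=y$, weights $p_s=E_{sy}$ and $\bar P_s\equiv x\,t(s)\,y\cdots$. At every hybrid, sharer $s$ receives $x$ with probability exactly $E_{sx}$, so IR gives (b).

For sure owners, (a) follows from (F). For a sharer, the proof of (F), with $\{x,t(s)\}$ in place of $t$, shows that her probability of $\{x,t(s)\}$ is the same under both reports. This gives (a). Hence $s$ receives $x$ with probability $E_{sx}$ and $t(s)$ with the remaining probability $E_{sy}$.
\end{proof}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Let $E$ be arbitrary, and let $\varphi\ne\psi$ be admissible. Put $D=\varphi-\psi$. Agent $i$ is \emph{active} at a profile if $D_i\neq0$ there. Given $P_{-i}$ and $U\subseteq X$, let $d_i(U)$ be the value of $D_{iU}$ at any report of $i$ that has $U$ as an upper set. This is well defined by SP.

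Among the profiles with $D\ne0$, choose one that minimizes the total number of acceptable objects, summed over the agents. Let $\mathcal C$ be the set of all profiles with the same acceptable sets. Let $V_i$ be the set of objects outside $S_i$ that are acceptable to $i$.

\begin{claim}\label{c1}
At a profile in $\mathcal C$, if $U$ is an upper set of $P_i$ and $d_i(U)\ne0$, then $S_i\not\subseteq U$ and $U\setminus S_i=V_i$.
\end{claim}

\begin{proof}
If $S_i\subseteq U$, both rules give $U$ probability one by IR. Otherwise $U\setminus S_i\subseteq V_i$. Let $i$ list $U$ first and $S_i\setminus U$ next. She remains active, and her acceptable set is $U\cup S_i$. Minimality forces $U\setminus S_i=V_i$.
\end{proof}

Write $\delta_v$ for the unit vector of object $v$, and let the \emph{home} $h_i$ of a sure owner be her object. By Claim \ref{c1}, a sure owner with $V_i=\emptyset$ is inactive on $\mathcal C$. For any other sure owner,
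\begin{equation}\label{row}
D_i=c_i\,(\delta_{v_i}-\delta_{h_i}),
\end{equation}
where $v_i$ is her worst object in $V_i$. The coefficient $c_i=d_i(V_i)$ does not depend on how she orders $V_i$.

\begin{claim}\label{c2}
Let $J$ be a set of agents with distinct homes $h_i\notin V_i$. Let $\mathcal C'\subseteq\mathcal C$ be closed under reordering $V_i$, for each $i\in J$. Suppose that on $\mathcal C'$ only agents in $J$ are active, and that their rows have the form \eqref{row}, with $c_i$ independent of how $i$ orders $V_i$. Let $K$ be the set of agents who are active somewhere in $\mathcal C'$. Then $V_i\subseteq\{h_j:j\in K\}$ for every $i\in K$.
\end{claim}

\begin{proof}
Let $i\in K$ and $v\in V_i$. Take a profile in $\mathcal C'$ where $i$ is active, and move $v$ to the bottom of $V_i$. She stays active. Let $I$ be the set of agents active at the new profile.

The columns of $D$ sum to zero, so each of the $|I|$ homes of agents in $I$ equals $v_j$ for some $j\in I$. There are at most $|I|$ such objects $v_j$. Hence every one of them, including $v$, is the home of an agent in $I$.
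\end{proof}

\begin{claim}\label{c3}
Some sharer is active at some profile in $\mathcal C$.
\end{claim}

\begin{proof}
Otherwise, apply Claim \ref{c2} with $\mathcal C'=\mathcal C$ and with $J$ the set of sure owners. The set $K$ is nonempty, and its members accept only objects owned within $K$. At any profile in $\mathcal C$, a route from such an object could never reach a shared object. So all members of $K$ are cleared. By Lemma \ref{clear} they are inactive throughout $\mathcal C$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Claim \ref{c3}, two different admissible rules differ for some sharer at some profile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The TTC lottery is admissible, so it suffices to contradict $\varphi\neq\psi$. If there are no sharers, Claim \ref{c3} does this. Let the sharers be $1$ and $2$.

\emph{Step 1. Suppose that sharer $s$ is active at a profile in $\mathcal C$. Let $x$ be the end of the other sharer, and $y$ the other shared object. Then $V_s\neq\emptyset$, and $s$ stays active when she lists $x$, then $V_s$, then $y$.}

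By Claim \ref{c1}, $d_s$ is nonzero on at least one of $V_s$, $V_s\cup\{x\}$ and $V_s\cup\{y\}$. If $s$ ranks $y$ first, the ends differ, and she is inactive by Lemma \ref{two}(i). So $d_s(V_s\cup\{y\})=0$.

Now let $s$ list $V_s$, then $x$, then $y$. Both remaining sets are upper sets, so she is active. By Lemma \ref{two}(i) her end is $x$, and by Lemma \ref{two}(ii) we have $D_{sx}=0$. Therefore
\[
d_s(V_s\cup\{x\})=d_s(V_s)\neq0,
\]
which proves both assertions.

By Claim \ref{c3} and Step 1, after relabeling there is a profile $P^*_N\in\mathcal C$ with three properties: agent $1$ lists $x$, then $V_1\ne\emptyset$, then $y$; agent $1$ is active; and agent $2$ has end $x$. Let $J$ consist of agent $1$ and the sure owners. Let $\mathcal C'$ be the set of profiles obtained from $P^*_N$ by reordering the sets $V_i$ for $i\in J$.

\emph{Step 2. Agent $2$ is inactive on $\mathcal C'$.}

Agent $1$ has end $x$ throughout $\mathcal C'$. If $2$ were active, Step 1 would give a profile at which she is active and both sharers rank $x$ first. This contradicts Lemma \ref{two}(iii).

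\emph{Step 3. Agent $1$ is inactive at $P^*_N$.}

Suppose that she is active, and set $h_1=y$. By Claim \ref{c1}, her row on $\mathcal C'$ has the form \eqref{row} with $c_1=d_1(V_1\cup\{x\})$. By Step 2, Claim \ref{c2} applies, and $1\in K$.

At $P_N^*$ we have $D_{1v_1}\neq0$, so $v_1$ is not cleared, by Lemma \ref{clear}. By Claim \ref{c2}, the route from $v_1$ stays among the homes of agents in $K$. The only shared object among these is $y$, so the route stops at $y$.

Let agent $1$ now report a preference that ranks $v_1$ first and has $V_1\cup\{x\}$ as an upper set. Her end becomes $y$, while the end of agent $2$ is still $x$. By Lemma \ref{two}(i), both rules surely give her $v_1$. Hence $d_1(V_1\cup\{x\})=0$, that is, $c_1=0$ at $P^*_N$.

This contradicts the choice of $P_N^*$ and completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

The following lemma is also used for Theorem \ref{thm4}.

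\begin{lemma}\label{shape}
If every two supported assignments differ on at most three agents, then $E$ has at most three sharers or is a hub endowment.
\end{lemma}

\begin{proof}
Label the objects so that $i\mapsto x_i$ is supported, and view assignments as permutations of $N$. Every other supported permutation is a transposition or a $3$-cycle. The sharers are the agents moved by some supported permutation. Suppose that there are at least four of them.

If only transpositions occur, they intersect pairwise and cover at least four agents. So they have a common agent $h$, and $E$ is a hub endowment with $z=x_h$.

Otherwise, let $\sigma=(1\,2\,3)$ be supported. A supported permutation that moves some $k>3$ must agree with $\sigma$ at some $i\le3$, so it equals $(i\;\sigma(i)\;k)$. One exists, and after relabeling it is $\tau=(1\,2\,4)$.

The permutations $(2\,3\,k)$ and $(3\,1\,k)$ with $k>3$ differ from $\tau$ at $1,2,3,4$, so they are not supported. A supported permutation that moves only agents in $\{1,2,3\}$ differs from $\tau$ at $2$ and $4$. So it maps $1$ to $2$ or fixes $3$.

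Thus every supported permutation other than the identity is $(1\,2)$, or $(1\,2\,k)$ for some $k\ge3$. Agent $1$ holds only $x_1$ and $x_2$, and each $k\geq3$ holds at most $x_k$ and $x_1$. This is a hub endowment with $h=2$ and $z=x_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix a decomposition $\mu$ that gives positive weight to every supported assignment.

\emph{Part (ii).} Let the supported assignments $\pi,\pi'$ have a difference cycle with at least four agents. Label four consecutive agents on it so that
\[
b=\pi(2)=\pi'(1),\qquad a=\pi(1)=\pi'(3),\qquad v=\pi(3)=\pi'(4).
\]
Fix preferences $Q_3\equiv vb\cdots$, $Q_4\equiv v\,\pi(4)\cdots$, and $Q_i\equiv\pi(i)\cdots$ for $i>4$. When agents $3,\dots,n$ report $Q$, each of them keeps her object under $\TTC^\pi$, whatever $1$ and $2$ report.

Let $f$ agree with $\TTC^\pi$, except that when $Q$ is reported, agent $2$ takes the better of $a$ and $b$ and agent $1$ takes the other. The rule $f$ is strategy-proof. Indeed, agents $3,\dots,n$ always receive their $\TTC^\pi$ objects, and at $Q$ agents $1$ and $2$ face a dictatorship. It is also Pareto efficient, because at $Q$ it is the serial dictatorship with order $3,5,6,\dots,n,4,2,1$.

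For $0<\varepsilon\le\min\{\mu(\pi),\mu(\pi')\}$, put
\[
\varphi^\varepsilon=T^\mu+\varepsilon\,(f-\TTC^\pi).
\]
This is a lottery over strategy-proof, Pareto efficient rules, so it is SP and ex post Pareto efficient.

We check IR. The rules $f$ and $\TTC^\pi$ differ only when $Q$ is reported and both $1$ and $2$ prefer $a$ to $b$. Only agent $1$ loses: she receives $b=\pi'(1)$ in place of $a=\pi(1)$. Consider $\TTC^{\pi'}$ at such a profile. Agent $4$ keeps $v$. Agent $3$, who owns $a$, then points to agent $1$, who owns $b$. So $a$ remains until agent $1$ leaves, and she receives an object at least as good as $a=\pi(1)$. Hence her lottery dominates the one obtained from $\mu$ by interchanging $\pi(1)$ and $\pi'(1)$ on two events of probability $\varepsilon$. That lottery is $E_1$.

Under TTC, the recipient of $b$ does not depend on how an agent orders the objects below $b$, since she asks for them only after $b$ has left. So in any TTC lottery, such a reordering leaves column $b$ unchanged. Now take a profile where $f$ and $\TTC^\pi$ differ, and let agent $3$ change the order of the $n-2\geq2$ objects below $b$. This switches the modification off and changes column $b$ of $\varphi^\varepsilon$. Therefore no $\varphi^\varepsilon$ is a TTC lottery.

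\emph{Part (i).} Take distinct agents $i,j$ and distinct objects $a,b$. Let $j$ report $ab\cdots$ and let everyone else report $ba\cdots$. For any decomposition $\nu$, at this profile
\begin{equation}\label{corr}
T^\nu_{ib}=E_{ib}+\nu\{\sigma:\sigma(i)=a,\ \sigma(j)=b\}.
\end{equation}
So whenever the last probability can be varied continuously, there are infinitely many TTC lotteries.

Suppose that $E$ has at least four sharers and is not a hub endowment. By Lemma \ref{shape}, two supported assignments $\pi,\pi'$ differ on at least four agents. If they have a single difference cycle, part (ii) applies.

Otherwise, let $\rho$ follow $\pi'$ on one difference cycle and $\pi$ elsewhere, and let $\rho'$ do the reverse. As matrices, $\rho+\rho'=\pi+\pi'$. So we may shift a small weight in $\mu$ from each of $\pi,\pi'$ to each of $\rho,\rho'$. Take $i$ on the chosen cycle and $j$ on another, with $a=\pi(i)$ and $b=\pi(j)$. Among these four assignments, only $\pi$ lies in the event in \eqref{corr}, so its probability changes.

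Finally, suppose that there are exactly three sharers and each holds all three shared objects. The three even and the three odd assignments of these objects have the same sum, so weight may be shifted from one triple to the other. For two sharers $i,j$ and two shared objects $a,b$, exactly one of the six assignments lies in the event in \eqref{corr}. Again its probability changes.
\end{proof}

\section{Proof of Theorem \ref{thm4}}

Clearly (ii) implies (i).

To see that (iii) implies (ii), take a TTC lottery. For $n\le3$, every ex post Pareto efficient assignment is SD-Pareto efficient \citep[Lemma 2]{bm}. If $E$ is deterministic, an assignment that every agent weakly SD-prefers to the TTC outcome must give the agents of the first round their TTC objects, then those of the second round, and so on. So the TTC outcome is SD-Pareto efficient.

It remains to show that (i) implies (iii). Let $n\ge4$, and let $\varphi$ be SD-pair efficient, IR and SP. Write $r_+=\max\{r,0\}$.

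\begin{lemma}\label{identity}
Let $C$ be a set of two objects and let $w_i=E_{iC}$. Then
\[
\sum_{i<j}(w_i+w_j-1)_+=1 .
\]
\end{lemma}

\begin{proof}
Choose $a\notin C$ and let $B=X\setminus(C\cup\{a\})$, which is nonempty. Fix an order within $B$ and an order within $C$. We use the three preferences $aBC$, $BaC$ and $aCB$. Let $H=\{i:w_i>0\}$. Since $\sum_iw_i=2$, we have $|H|\ge2$.

For $M\subseteq H$, let the agents in $M$ report $aBC$ and let all others report $BaC$. By IR, each $i$ receives at most $w_i$ from $C$, and hence exactly $w_i$. Let $\beta_k(M)$ be the amount that $k\in M$ receives from $B$, and put $u(M)=\sum_{k\in M}(1-w_k)$. As there is no swap, either the agents in $M$ receive nothing from $B$, or they receive all of $a$. In both cases
\begin{equation}\label{total}
\sum_{k\in M}\beta_k(M)=(u(M)-1)_+ .
\end{equation}

Now let one agent $k\in M$ switch to $aCB$. By SP, her probability of $a$ is unchanged. She receives nothing from $B$, for otherwise the absence of swaps would give her both units of $C$. So she receives $w_k+\beta_k(M)$ from $C$.

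At this profile, let $i\ne k$ receive $w_i-r_{ki}(M)$ from $C$. By IR, $r_{ki}(M)=0$ for $i\notin H$. Hence
\[
\beta_k(M)=\sum_{i\in H\setminus\{k\}}r_{ki}(M).
\]
The set $X\setminus C$ is an upper set of both $aBC$ and $BaC$. By SP, $r_{ki}(M)$ therefore does not depend on whether $i\in M$. It follows that $\sum_{M\ni k}(-1)^{|M|}\beta_k(M)=0$ for every $k\in H$. Summing over $k$ and using \eqref{total},
\[
\sum_{M\subseteq H}(-1)^{|M|}(u(M)-1)_+=0 .
\]
Since $u$ is additive and $|H|\ge2$, the alternating sum of $u(M)-1$ is also zero. Subtracting gives
\[
\sum_{M\subseteq H}(-1)^{|M|}(1-u(M))_+=0 .
\]
The empty set contributes $1$. The singletons contribute $-\sum_iw_i=-2$. A pair $\{i,j\}$ contributes $(w_i+w_j-1)_+$, and this expression vanishes for pairs not contained in $H$. Larger sets contribute nothing, because $u(M)\ge|M|-2\geq1$. This proves the lemma.
\end{proof}

\begin{lemma}\label{small}
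$E$ has at most three sharers or is a hub endowment.
\end{lemma}

\begin{proof}
Take a decomposition that gives positive weight to every supported assignment. For a set $C$ of two objects, let $q_{ij}$ be the probability that $C$ goes to $\{i,j\}$. Then $q_{ij}\ge(w_i+w_j-1)_+$ and $\sum_{i<j}q_{ij}=1$. By Lemma \ref{identity}, equality holds for every pair. So $q_{ij}>0$ implies $w_i+w_j>1$. Since the $w_i$ sum to two, no two disjoint pairs have positive probability.

Suppose that two supported assignments differ on at least four agents. Then their difference cycles contain two arcs with no agent in common. Each arc corresponds to an object that passes from one of its agents to the other. These two objects form a set $C$ that goes to disjoint pairs under the two assignments, a contradiction. Lemma \ref{shape} now applies.
\end{proof}

To exclude the remaining non-deterministic endowments, fix three objects $a,b,c$ and let every agent rank them above all others. We record only the order of these three. By IR, agent $i$ receives exactly $m_i=E_{i\{a,b,c\}}$ from them, so agents with $m_i=0$ can be ignored. Three facts will be used.
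\begin{itemize}
\item By SP, an agent's probability of her first object does not depend on the order of the other two. The same is true of her third object.
\item By IR, she receives at least her endowment of her first object and at most her endowment of her third.
\item If agent $l$ reports $bac$ and all others prefer $a$ to $b$, then $l$ receives no $a$. Otherwise the absence of swaps would give her all of $b$ as well.
\end{itemize}

\begin{claim}\label{start}
Let $m_o=1$ and $E_{ob}=0$. If $o$ reports $abc$, another agent $l$ reports $bac$, and all others report $cab$, then $o$ surely receives $a$.
\end{claim}

\begin{proof}
By SP we may let $o$ report $acb$. Then she receives no $b$, and $l$ receives no $a$. If $o$ received some $c$, the agents reporting $cab$ would receive no $a$. So $o$ would receive all of $a$ as well, which is impossible.
\end{proof}

\noindent\textbf{Case 1: $E$ is a hub endowment with at least four sharers.}
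At least three agents $i\ne h$ hold both $x_i$ and $z$. Let $k$ and $o$ be two of them, and put $a=z$, $b=x_k$, $c=x_o$ and $l=h$. Agent $h$ holds part of the third agent's object, so $m_h<1$.

At the profile of Claim \ref{start}, agent $o$ surely receives $a$. By IR, the agents other than $o$, $k$ and $h$ receive no $b$. So $k$ receives at least $1-m_h>0$ of $b$.

Let $k$ switch to $acb$, which preserves her probability of $b$. As there is no swap, $o$ and $h$ receive no $c$. Agent $h$ receives no $a$ either, so she receives $m_h$ of $b$. Agents $h$ and $k$ thus exhaust $b$, and $o$ surely receives $a$. But IR gives $k$ at least $E_{kz}>0$ of $a$, a contradiction.

\medskip
\noindent\textbf{Case 2: $E$ has two or three sharers.}
Choose a sure owner $o$, with object $c$, and two other objects $a,b$ that together have exactly three holders. This is possible because $n\geq4$. With two sharers, take a shared object and the object of a second sure owner. With three sharers, take any two shared objects.

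The masses $m_i$ of the three holders sum to two, so at most one of them equals one. None of these agents holds $c$. Let $l$ have the largest mass among those whose mass is below one. She reports $bac$ throughout. At every profile below she receives neither $a$ nor $c$, and hence receives $m_l$ of $b$.

\begin{claim}\label{mass}
Let $k$ and $j$ be the other two holders, in either order. If $k$ receives some $b$ at the profile of Claim \ref{start}, then $m_j=1$.
\end{claim}

\begin{proof}
Let $k$ switch to $acb$. She still receives some $b$, so $o$ receives no $c$. Also, $o$ receives less than $1-m_l$ of $b$, and hence more than $m_l$ of $a$.

Next let $o$ switch to $acb$. She keeps her probability of $a$, so $k$ receives less than $1-m_l$ of $a$.

Finally let $k$ switch to $abc$. She keeps her probability of $a$, receives no $c$, and receives at most $1-m_l$ of $b$. Therefore $m_k<2-2m_l$, which means $m_j>m_l$. By the choice of $l$, we have $m_j=1$.
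\end{proof}

At the profile of Claim \ref{start}, the two holders other than $l$ divide $1-m_l>0$ of $b$. By Claim \ref{mass}, one of them, say $j$, has mass one. The other, $k$, has mass $1-m_l<1$. By Claim \ref{mass} with the roles reversed, $j$ receives no $b$. So $k$ receives $m_k$ of $b$, which she ranks third. IR gives $E_{kb}=m_k$, and hence $E_{ka}=0$.

The choice of $l$ and the identity of $k$ depend only on the masses. Repeating the argument with $a$ and $b$ interchanged gives $E_{kb}=0$. This contradicts $m_k>0$.

\medskip
By Lemma \ref{small} and the two cases, $E$ has no sharers. So $E$ is deterministic, and the proof of Theorem \ref{thm4} is complete. \hfill$\square$

\end{document}
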